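# Autocorrelation and Unknown Clusters from a Bayesian Perspective: A Bernstein–von Mises Theorem for Individual Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirichlet priors give a fully Bayesian account of heteroskedasticity-robust and cluster-robust standard errors when the independent sampling units are known. We construct a proper prior, free of the sample size, that is given only the order of the rows and lets the posterior decide how to cluster them.

Our main theorem assumes nothing about how the data arose. Take any large dataset with bounded sample moments of order $4+\delta$ and regressors bounded away from collinearity. The posterior of the regression coefficients, centered at OLS and scaled by $\sqrt n$, is then within $O(n^{-c})$ of a mixture of two centered Gaussians. Their covariances are cluster-robust estimators for consecutive clusters whose lengths grow as powers of $n$. The posterior mean and covariance obey the same bound.

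It follows that credible intervals have asymptotically exact coverage, with the long-run variance that Newey and West estimate, for every stationary ergodic process with those moments, non-collinear regressors, and scores obeying a nondegenerate invariance principle with convergent variance. The same prior covers independent consecutive clusters with mean-zero scores, unknown boundaries and slowly growing sizes. The prior depends on $\delta$, and the exponents are small. For the same stationary processes, if no rows repeat, a simpler prior gives asymptotically exact coverage with clusters of length $n^{a+o(1)}$, for any chosen $a\in(0,1)$.

---

Applied regression relies on three kinds of robust standard error: those of White (1980) for heteroskedasticity, Liang and Zeger (1986) for clusters, and Newey and West (1987) for autocorrelation. None requires a probability model of the data, and so they have been thought hard to reconcile with Bayesian inference (Sims, 2010).

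Lewis (2022) reconciles the first two. If rows, or clusters of rows, are drawn from a population with a Finite Dirichlet Process prior, the posterior of the least squares coefficients is asymptotically Gaussian with the corresponding robust covariance. In that account the sampling design tells the analyst how to cluster.

Often no design is available to tell her. Cluster labels may be missing, and a time series generally has no independent units at all. A frequentist responds by letting a bandwidth or block length grow with the sample. A Bayesian must state her beliefs once, for all sample sizes. We ask whether there is a single prior under which Bayes' rule does the work of the growing bandwidth.

There is one. Let $\hat\beta$ be the ordinary least squares (OLS) estimator, and let $\hat V_L/n$ be the Liang–Zeger covariance estimator for clusters of $L$ consecutive rows. Theorem 1 shows that, on every large dataset with bounded $(4+\delta)$-th sample moments and regressors bounded away from collinearity,

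$$\sqrt n(\beta-\hat\beta)\mid\text{data}\ \approx\ w\,\mathcal N(0,\hat V_{L})+(1-w)\,\mathcal N(0,\hat V_{2L^2}). \tag{1}$$

Here $w\in[0,1]$ and $n^{2c}\le L\le n^{5c}$ for a small $c>0$. The error is $O(n^{-c})$ in Wasserstein distance, in mean and in covariance. The statement involves no true distribution, so the data may be discrete, nonstationary, or chosen by an adversary. Whenever the two frequentist estimators in (1) estimate the correct variance, so does the posterior.

The mechanism is as follows. Our prior mixes nested cluster-sampling models with longer and longer clusters. The Bayes factor between two of them is governed by a Kullback–Leibler divergence between their fitted laws. If clustering more coarsely would change the standard errors, that divergence is substantial and the shorter clusters are rejected. The posterior can therefore keep short clusters only when they give the same answer as long ones.

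As far as we know, no proper prior was previously known to reproduce OLS with autocorrelation-robust standard errors at this generality. We also obtain, for our prior, the convergence of posterior moments that Lewis lists as an open step for his.

## 0.1 Notation and aims

### 0.1.1 Data and robust estimators

The data are $\mathbf z=(z_1,\dots,z_n)$, with rows $z_i=(y_i,x_i)\in\mathbb R^p$, where $x_i\in\mathbb R^k$ is a column vector and $p=k+1$. Put $\hat H=n^{-1}\sum_i x_ix_i^\top$. Fix $\delta\in(0,2]$. For $B\ge1$, call $\mathbf z$ *$B$-regular* if

$$\frac1n\sum_{i=1}^n|z_i|^{4+\delta}\le B\qquad\text{and}\qquad\lambda_{\min}(\hat H)\ge 1/B. \tag{2}$$

Let $\psi(z)=\hat H^{-1}x(y-x^\top\hat\beta)$. This is a linear function of $zz^\top$, and $\sum_i\psi(z_i)=0$. Define

$$\hat V_L=\frac1n\sum_{b=1}^{\lfloor n/L\rfloor}S_bS_b^\top,\qquad S_b=\sum_{(b-1)L<i\le\min(bL,\,n)}\psi(z_i). \tag{3}$$

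Thus $\hat V_1/n$ is White's estimator. With $L\to\infty$, (3) is the non-overlapping block estimator of Carlstein (1986), which targets the same long-run variance as the Newey–West estimator.

### 0.1.2 What we ask of a Bayesian model

We want one proper prior $\Pi$ on laws of infinite sequences of rows, updated by Bayes' rule using all the data. We write $\mathbb E$ and $\mathbb V$ for posterior means and covariances, $\|\cdot\|_q$ for $L^q$ norms, and $Qf=\int f\,dQ$. Asterisks mark a true data-generating process, when there is one. The Wasserstein distance $W_1$ is the largest difference in the expectation of a 1-Lipschitz function.

# 1 Review of Bayesian approaches to dependence of unknown form

## 1.1 Treating the sampling units as known

The Dirichlet process (Ferguson, 1973) and the Bayesian bootstrap (Rubin, 1981; Lo, 1987; Chamberlain and Imbens, 2003) treat rows as exchangeable. Under serial correlation they can be badly overconfident. For the mean of a Gaussian first-order autoregression with coefficient $0.7$, their 95% intervals have limiting coverage $2\Phi(1.96\sqrt{0.3/1.7})-1\approx59\%$.

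Applying the cluster model of Lewis (2022) to blocks of a fixed length reduces this error but does not remove it. Letting the length depend on $n$ gives a relative of the block bootstrap (Carlstein, 1986; Künsch, 1989), but it requires a different prior for each sample size.

## 1.2 Modeling the autocovariances

One can instead put a prior on the spectrum of the errors. The closest result we know is that of Kirch et al. (2024). They prove a Bernstein–von Mises theorem for a linear model with fixed regressors and stationary Gaussian errors, using a nonparametric spectral prior and Whittle's likelihood. Their posterior is centered at a generalized least squares estimator. Such estimators can be inconsistent when the regressors are not strictly exogenous (Hansen and Hodrick, 1980), which is one of the main reasons for using OLS with a robust covariance.

## 1.3 Replacing the likelihood

Kim (2002) and Chernozhukov and Hong (2003) build quasi-posteriors from moment conditions. Müller (2013) replaces a misspecified posterior by a Gaussian with a sandwich covariance, and shows that this lowers asymptotic risk. These methods accommodate dependence by inserting a covariance estimate, so they are not posteriors under a probability model for the data.

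## 1.4 Conclusion of review

What is missing is a full model that stays centered at OLS and learns the dependence. We assemble one from familiar parts:

- the independence properties of the Dirichlet process (Ferguson, 1974);
- recursive splitting of totals (Kolaczyk, 1999), with Dirichlet priors on the splitting rules (Johnson et al., 2007);
- bounds for individual sequences from universal coding (Ziv and Lempel, 1978; Krichevsky and Trofimov, 1981);
- the Pythagorean identity for divergences (Csiszár, 1975).

The idea that a sufficiently flexible likelihood is driven toward the correct variance appears, for heteroskedasticity, in Norets (2015).

# 2 Our model: Dirichlet sampling of clusters of unknown length

## 2.1 Sampling model

The model has a *level* $J\in\{0,1,2,\dots\}$. With $\kappa=\lceil4/\delta\rceil$, set

$$d_J=2^J-1,\qquad L_J=2^{d_J},\qquad R_J=L_J^{\kappa}.$$

At level $J$, clusters have $L_J$ rows. Note that $L_0=1$ and $L_{J+1}=2L_J^2$.

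For $j\ge1$, let $r_j(z)$ round each coordinate of $z$ down to a multiple of $1/R_j$ if $z\in[-R_j,R_j)^p$, and let $r_j(z)=0$ otherwise. A string of $2^h$ rows has *height* $h$. For $h\le d_J$ we define its level-$J$ *summary* as follows.

- A single row has summary $(r_1(z),\dots,r_J(z))$. The level sets of this map are the *cells*. At level $0$ the only cell is $\mathbb R^p$.
- A string of height $h\ge1$ has as its summary the list of rounded cross-product matrices $\sum_i r_j(z_i)r_j(z_i)^\top$, for those $j\le J$ with $d_j\ge h$.

Three properties are immediate.

- **(S1)** The summary of a string is determined by the summaries of its two halves.
- **(S2)** If $J\le J'$, the level-$J'$ summary of a string of height at most $d_J$ determines its level-$J$ summary.
- **(S3)** For $J\ge1$, the summary of a whole cluster determines $\sum_i\psi(r_J(z_i))$.

The parameters at level $J$ are a distribution $G_a$ on each cell $a$, and finitely many probability vectors that we call *tables*. The top table is a distribution on the possible summaries of height $d_J$. For each height $1\le h\le d_J$ and each possible summary $s$ of that height, a splitting table is a distribution on the ordered pairs of summaries of height $h-1$ that combine to give $s$.

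Clusters are generated independently and written one after another. Each is produced in three steps:

1. Draw the cluster's summary from the top table.
2. Split it in two using its splitting table, and keep splitting until there are $L_J$ cells.
3. In each of these cells $a$, draw a row from $G_a$.

## 2.2 Regression functional

Let $Q$ be the resulting law of a cluster, and let $\bar Q$ be the law of a uniformly chosen row of it. We define

$$H=\bar Q(xx^\top),\qquad \beta=H^{-1}\bar Q(xy). \tag{4}$$

This is the almost sure limit of OLS under the model, so it has the same meaning at every level.

## 2.3 Priors

Fix $\alpha>0$ and a distribution $F$ on $\mathbb R^p$ such that, for some $\epsilon>0$, $F\ge\epsilon\,\mathcal N(0,I)$ as measures and $\int e^{\epsilon|z|^2}dF<\infty$. Atoms and lower-dimensional components are allowed, to accommodate intercepts and dummy variables.

Given $J$, all parameters are independent. A table with $M$ entries has the prior $\mathrm{Dir}(\alpha/M,\dots,\alpha/M)$, as in the Finite Dirichlet Process. Each $G_a$ has the Dirichlet process prior $\mathrm{DP}(\alpha F(\cdot\cap a))$. Finally,

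$$\Pi(J)\propto\exp(-L_J^A), \tag{5}$$

where $A$ is any constant at least as large as a threshold $A_0(k,\delta)$ fixed in Section 3. Level $0$ is simple random sampling from a $\mathrm{DP}(\alpha F)$ population.

We record the size of the model. Each entry of the $j$th matrix in a summary takes at most $3L_jR_j^4$ values, and $\prod_{j\le J}L_j\le L_J^2$. Hence there is $\kappa_0=\kappa_0(k,\delta)$ such that

$$\text{level $J$ has at most $L_J^{\kappa_0}$ cells and at most $L_J^{\kappa_0}$ table entries in all.} \tag{6}$$

In particular, every table entry has Dirichlet parameter at least $\omega_J:=\min(\alpha,1)L_J^{-\kappa_0}$.

The grids are nested, so each cell contains a cube of side $1/R_J$ inside $[-R_J,R_J)^p$. The two conditions on $F$ then give

$$F(a)\ge e^{-CR_J^2},\qquad F(|z|^t\mid a)\le C_tR_J^t\quad(t\ge1). \tag{7}$$

The support of each $G_a$ contains a cube, so (4) is almost surely well defined.

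## 2.4 Posterior distribution

Let $D_J$ be the prior probability, at level $J$, of the observed sequence of level-$J$ cells. When $L_J$ divides $n$, it is a product of Dirichlet–multinomial probabilities, one for each table. Otherwise it is a finite sum of such products over *completions*, that is, over the cells of the unobserved rows of the last cluster. Let $D_J^0$ be the probability of the same sequence at level $0$. This is Dirichlet–multinomial with parameters $\alpha F(a)$.

Under a Dirichlet process, the conditional laws on the cells of a partition are independent Dirichlet processes, independent of the cell probabilities. So levels $0$ and $J$ generate the rows in the same way once their level-$J$ cells are given. The law of $\mathbf z$ at level $J$ therefore has density $D_J/D_J^0$ with respect to its law at level $0$, and

$$\Pi(J\mid\mathbf z)\propto\exp(-L_J^A)\,D_J/D_J^0. \tag{8}$$

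Given $J$ and the completion, the parameters remain independent. Each table is Dirichlet with the counts added to its parameters, and

$$G_a\sim\mathrm{DP}\Big(\alpha F(\cdot\cap a)+\sum_{z_i\in a}\delta_{z_i}\Big).$$

These formulas define the posterior for every dataset.

# 3 Asymptotics

We fix a $B$-regular dataset and proceed in four steps.

1. Identify a reference level $N$. Much higher levels have negligible posterior probability, and lower levels survive only if they fit almost as well as $N$.
2. Show that a level which fits almost as well as $N$ implies almost the same variance.
3. Show that, given the level, the posterior behaves like a weighted bootstrap with that variance.
4. Control the posterior tails, so that moments converge too.

Let $N$ be the largest level with $L_N^A\le n^{3/4}$. Put $\Lambda=L_{N+1}$ and $n'=\Lambda\lfloor n/\Lambda\rfloor$. Then

$$L_N\ge n^{3/(8A)}/\sqrt2,\qquad\Lambda\le2n^{3/(2A)}. \tag{9}$$

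The positive constants $C$ and $c_1$ may change from line to line, and depend only on $k,\delta,\alpha,F,A,B$. We assume that $n$ exceeds a threshold depending on the same quantities. With $\eta=\delta/16$, regularity gives

$$|\hat\beta|\le C,\qquad|\psi(z)|\le C|z|^2,\qquad\frac1n\sum_i|z_i|^4\le B,\qquad\max_i|z_i|^2\le Cn^{1/2-\eta}. \tag{10}$$

We write $\Lambda^{O(1)}$ for $C$ times a power of $\Lambda$ whose exponent depends *only on $k$ and $\delta$*, and $\varepsilon_n$ for any quantity of the form $\Lambda^{O(1)}n^{-\eta}$. Only finitely many such exponents occur below. By (9) we can therefore fix $A_0(k,\delta)>\max(6\kappa,1/\eta)$ so large that every $\Lambda^{O(1)}$ is at most $Cn^{\eta/2}$. In particular $\varepsilon_n\le Cn^{-\eta/2}$.

## 3.1 Which levels survive

For $J\le N+1$, let $\hat Q_J$ be the level-$J$ cluster law fitted to the first $n'$ rows. Its tables are the relative frequencies, and its $G_a$ is the empirical distribution of the rows in $a$. This law is discrete. Let $\ell_J$ be the log probability that independent clusters from $\hat Q_J$ reproduce $z_1,\dots,z_{n'}$.

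Call a level $J\le N+1$ *adequate* if $J\ge N$ or $\ell_N-\ell_J\le3n^{3/4}$.

**Lemma 1.** (a) If $J\ge N+2$, then $L_J^A>n^{3/2}$ and $\Pi(J\mid\mathbf z)\le\exp(-L_J^A/2)$.

(b) If $J<N$ is not adequate, then $\Pi(J\mid\mathbf z)\le\exp(-n^{3/4})$.

*Proof.* (a) The first claim follows from $L_J\ge L_{N+1}^2$. We have $D_J\le1$, and $D_J^0$ is a product of $n$ urn probabilities, each at least $\alpha\min_aF(a)/(\alpha+n)$. By (7),

$$\log(D_J/D_J^0)\le Cn(R_J^2+\log n)\le CL_J^{2A/3+2\kappa}.$$

Since $A>6\kappa$, comparison with level $0$ in (8) proves (a).

(b) Consider a table with Dirichlet parameters $\alpha_j$ summing to $\alpha$, and counts $t_j$ summing to $t\le n$. Write $(u)_t$ for the rising factorial. Then

$$\prod_j\Big(\frac{t_j}t\Big)^{t_j}\ \ge\ \frac{\prod_j(\alpha_j)_{t_j}}{(\alpha)_t}\ \ge\ (n+1)^{-\lceil\alpha\rceil}\prod_j\frac{\min(\alpha_j,1)}n\,\prod_j\Big(\frac{t_j}t\Big)^{t_j}. \tag{11}$$

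The first inequality bounds an average likelihood by its maximum. The second follows from three facts: $(\alpha_j)_{t_j}\ge\min(\alpha_j,1)\,t_j!/n$; $(\alpha)_t\le(n+1)^{\lceil\alpha\rceil}t!$; and a multinomial probability is at most one.

For $J\le N$, apply (11) to each factor of $D_J$, and to $D_J^0$, using the first $n'$ rows. If we multiply the two resulting maximized likelihoods by the fitted within-cell probabilities of the rows, we obtain $e^{\ell_J}$ and $e^{\ell_0}$ respectively.

The remaining rows, with any fixed completion, require at most $2\Lambda$ further draws. Each has predictive probability at least $\omega_J/(\alpha+2n)$ in $D_J$, and at least $\alpha\min_aF(a)/(\alpha+n)$ in $D_J^0$. By (6) and (7),

$$\big|\log(D_J/D_J^0)-(\ell_J-\ell_0)\big|\le\Lambda^{O(1)}\log n.$$

Comparing levels $J$ and $N$ in (8) gives

$$\log\Pi(J\mid\mathbf z)\le n^{3/4}+\Lambda^{O(1)}\log n-(\ell_N-\ell_J),$$

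which proves (b). ∎

## 3.2 Every adequate level has a cluster-robust variance

Fix $J\le N+1$. Halving the first $n'/L_J$ clusters repeatedly gives a forest of binary trees. Its *nodes* are strings of rows, and its leaves are single rows. Below the top height, the *class* $[b]$ of a node $b$ consists of the nodes with the same height and summary. We put all top nodes in a single class.

A cluster from $\hat Q_J$ can be generated by resampling. Draw a top node uniformly, replace each of its children by an independent uniform member of that child's class, and continue down to the leaves. By (S1), replacements do not change summaries. By induction from the top,

$$\text{every node is drawn $L_J/n'$ times on average.} \tag{12}$$

In particular, a uniformly chosen row of this cluster has the empirical distribution of $z_1,\dots,z_{n'}$.

Let $S$ denote the sum of $\psi$ over a cluster, and put $\Omega_J=\mathrm{Var}_{\hat Q_J}(S)/L_J$. Jensen's inequality and (10) give $\|\Omega_J\|\le CL_J$, and likewise $\|\hat V_L\|\le CL$.

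**Lemma 2.** If $J$ is adequate, then $\|\Omega_J-\hat V_{L_{\max(J,N)}}\|\le C/L_N+\varepsilon_n$.

*Proof.* Put $J'=\max(J,N)$ and $L=L_{J'}$. Let $S^\circ$ be the sum of $\psi(r_{J'}(z))$ over a string of $L$ rows.

*Rounding.* Inside the box, rounding changes $\psi(z)$ by at most $C(1+|z|)/R_{J'}$. Outside it, $|z|\ge R_{J'}$. Hence

$$\frac1{n'}\sum_{i\le n'}|\psi(z_i)-\psi(r_{J'}(z_i))|^2\le CR_{J'}^{-\delta}\le CL^{-4}.$$

Let $P$ be any law on strings of $L$ rows under which a uniformly chosen row has the empirical distribution of $z_1,\dots,z_{n'}$. Under $P$ we have $\|S\|_2\le CL$ and $\|S-S^\circ\|_2\le C/L$. Therefore

$$L^{-1}\|\mathrm{Var}_P(S)-\mathrm{Var}_P(S^\circ)\|\le C/L. \tag{13}$$

*The case $J\ge N$.* By (S3), $S^\circ$ has the same law under $\hat Q_J$ as under the empirical distribution of the first $n'/L$ clusters. Applying (13) to both shows that $\Omega_J$ is within $C/L$ of

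$$\frac1{n'}\sum_{b\le n'/L}S_bS_b^\top-L\bar\psi\bar\psi^\top,\qquad\text{where }\ \bar\psi=\frac1{n'}\sum_{i\le n'}\psi(z_i)=-\frac1{n'}\sum_{i>n'}\psi(z_i).$$

By (10), $\sqrt n\,|\bar\psi|\le\varepsilon_n$, and the displayed matrix is within $\varepsilon_n$ of $\hat V_L$.

*The case $J<N$.* Let $P$ be the law of $L/L_J$ independent clusters from $\hat Q_J$, so that $\mathrm{Var}_P(S)/L=\Omega_J$.

By (S1) and (S2), the log probability of a string under either $P$ or $\hat Q_N$ is a sum over the nodes of its tree. The term for an internal node depends only on its height and the level-$N$ summaries of its two children. The term for a leaf depends only on its row. By (12), the expectation of any such sum under $\hat Q_N$ equals its average over the $n'/L$ observed clusters. Consequently

$$\mathrm{KL}(\hat Q_N\,\|\,P)=\frac L{n'}(\ell_N-\ell_J)\le CLn^{-1/4}. \tag{14}$$

By Pinsker's inequality, the two laws are within $C\sqrt L\,n^{-1/8}$ in total variation. Since $|S^\circ|\le CLR_N^2$ and $\eta\le1/8$, the two variances of $S^\circ$ differ by at most $\varepsilon_n$. Now (13) gives $\|\Omega_J-\Omega_N\|\le C/L+\varepsilon_n$, and the first case finishes the proof. ∎

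## 3.3 Given the level, the posterior is close to a weighted bootstrap

**Lemma 3.** Let $J\le N+1$, and condition on $J$ and the completion. The posterior can be constructed jointly with independent standard exponential variables $g_b$, one for each node, so that

$$\|\sqrt n\,\bar Q\psi-\xi\|_4\le\varepsilon_n,\qquad\|H-\hat H\|_4\le\Lambda^{O(1)}n^{-1/2},\qquad\text{where }\ \xi=\frac1{\sqrt{n'}}\sum_b\Delta_b(g_b-1).$$

The vectors $\Delta_b$ are nonrandom, $\max_b|\Delta_b|\le\varepsilon_n\sqrt n$, and $\xi$ has covariance $\Omega_J$.

*Proof.* **Step 1: the bootstrap.** First keep only the counts from the first $n'$ rows, discarding the prior mass and all other counts. The resulting Dirichlet tables and distributions $G_a$ are realized by the resampling scheme of Section 3.2, with each node drawn from its class with probability proportional to $g_b$. The top nodes serve for both the top table and the first split, because a sum of independent Gamma variables is independent of their proportions.

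Follow the path from the root to a uniformly chosen row. It passes through a node $b$ of height $h$ with probability $2^hW_b/n'$, where

$$W_b=U_{[b]}\,\frac{g_b}{\bar g_{[b]}},\qquad U_K=\frac1{|K|}\sum_{b\in K}W_{\mathrm{parent}(b)}.$$

Here $\bar g_K$ is the average of $g_b$ over the class $K$, and $U_K=1$ for the top class. The row thus has law $\tilde Q=\frac1{n'}\sum_{i\le n'}W_i\delta_{z_i}$.

The three objects $U_K$, $\bar g_K$ and $(g_b/\bar g_K)_{b\in K}$ are independent. Since $\|\bar g_K\|_4\ge1$, dividing a linear form in $(g_b)_{b\in K}$ by $\bar g_K$ does not increase its $L^4$ norm. As $\|g_b\|_4\le4$, induction from the top gives

$$\|U_K\|_4\le L_J^2,\qquad\|W_b\|_4\le4L_J^2. \tag{15}$$

**Step 2: an exact expansion.** Let values $v_b$ be given at the nodes of one height $h$, and write $\bar v_K$ for class averages. Define recursively upward

$$\Delta_b=v_b-\bar v_{[b]},\qquad v_{\mathrm{parent}}=\bar v_{[\text{left child}]}+\bar v_{[\text{right child}]}.$$

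We have $\sum_{b\in K}W_b=|K|U_K$. So at any height below the top, $\sum_bW_bv_b$ equals $\sum_bW_b\Delta_b$ plus the sum $\sum_bW_bv_b$ one height up. The unweighted sum $\sum_bv_b$ is the same at every height. Hence

$$\sum_{\text{height}(b)=h}(W_b-1)v_b=\sum_KU_K\frac{T_K}{\bar g_K},\qquad T_K=\sum_{b\in K}\Delta_bg_b=\sum_{b\in K}\Delta_b(g_b-1), \tag{16}$$

where $K$ runs over the classes of height at least $h$.

Expanding the fourth moment gives $\|T_K\|_4\le C(\sum_{b\in K}|\Delta_b|^2)^{1/2}$. At each height $\sum|\Delta_b|^2\le\sum|v_b|^2$, and the latter sum at most doubles from one height to the next. There are $\Lambda^{O(1)}$ classes. So (15), (16) and the triangle inequality give

$$\Big\|\sum_{\text{height}(b)=h}(W_b-1)v_b\Big\|_4\le\Lambda^{O(1)}\Big(\sum_{\text{height}(b)=h}|v_b|^2\Big)^{1/2}. \tag{17}$$

Applying (17) to the parents of a class shows that $\|U_K-1\|_4\le\Lambda^{O(1)}|K|^{-1/2}$. Also $\|\bar g_K-1\|_4\le C|K|^{-1/2}$. By independence,

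$$\Big\|\sum_KU_K\frac{T_K}{\bar g_K}-\sum_KT_K\Big\|_4\le\sum_K\|U_K-\bar g_K\|_4\,\Big\|\frac{T_K}{\bar g_K}\Big\|_4\le\Lambda^{O(1)}\max_b|\Delta_b|. \tag{18}$$

Now take $h=0$ and $v_i=\psi(z_i)$. Then $\max_b|\Delta_b|\le2L_J\max_i|\psi(z_i)|\le\varepsilon_n\sqrt n$.

Under uniform resampling, $v_b$ is the expected total of $\psi$ below a drawn node $b$. Each draw of $b$ therefore contributes the martingale increment $\Delta_b$ to $S$. By (12),

$$\mathrm{Var}_{\hat Q_J}(S)=\frac{L_J}{n'}\sum_b\Delta_b\Delta_b^\top.$$

So $\xi$ has covariance $\Omega_J$, and $\|\xi\|_4\le C\sqrt\Lambda$.

Equations (16) and (18), together with $\sqrt n|\bar\psi|\le\varepsilon_n$, give the first bound of the lemma with $\tilde Q$ in place of $\bar Q$. Taking $v_i=x_ix_i^\top$ in (17) and using (10) gives the second, again for $\tilde Q$.

**Step 3: restoring the discarded mass.** Consider a table, or a distribution $G_a$, with $t\ge1$ retained counts. At most $\alpha+\Lambda$ was discarded from its parameters. Its actual posterior is a mixture, with weights $1-\lambda$ and $\lambda$, of its bootstrap version and a second Dirichlet component carrying the discarded parameters. The two components and $\lambda$ are independent. The weight $\lambda$ is Beta distributed, with $\|\lambda\|_4\le(\alpha+\Lambda+4)/t$.

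Couple the actual root-to-row path with the bootstrap path until a second component is first used. Given the parameters, let $\chi$ be the probability that this happens. It is at most the sum, over tables and cells, of $\lambda$ times the probability of a visit by the bootstrap path. That probability is a sum of $t$ terms $2^hW_b/n'$. By (6) and (15), $\|\chi\|_4\le\Lambda^{O(1)}/n$.

Suppose $|f(z)|\le C|z|^2$. Let $Z$ be the largest of the values $|f(z_i)|$ and the integrals of $|f|$ under the second components of the $G_a$. (For a cell with no retained counts, the second component is $G_a$ itself.) Then $|\bar Qf-\tilde Qf|\le2\chi Z$, and $Z$ is independent of $\chi$.

Jensen's inequality with (6), (7) and (10) gives $\|Z\|_4\le\Lambda^{O(1)}n^{1/2-\eta}$. So $\sqrt n\,\|\bar Qf-\tilde Qf\|_4\le\varepsilon_n$. Apply this to $\psi$ and to $xx^\top$. ∎

## 3.4 Posterior tails

Because $\beta$ involves $H^{-1}$, its moments need a separate argument. Put $\rho=1/(8B^3)$. By (10) and Cauchy–Schwarz, any set $I$ of at least $(1-2\rho)n$ rows satisfies

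$$\lambda_{\min}\Big(\frac1n\sum_{i\in I}x_ix_i^\top\Big)\ge\frac1{2B}. \tag{19}$$

**Lemma 4.** Condition on $J$ and the completion.

(a) For every $J$, $\ \mathbb E|\beta-\hat\beta|^{2+\omega_J}\le\exp\{C\log^2(nL_J)\}$.

(b) For $J\le N+1$, the event $\mathcal E=\{\lambda_{\min}(H)\ge\rho/(32B)\}$ fails with probability at most $\exp(-c_1n^{1/4})$.

*Proof.* The Gamma representation of the Dirichlet process gives

$$G_a\ge\Gamma_a^{-1}\sum_{z_i\in a}e_i\delta_{z_i}.$$

Here $e_1,\dots,e_n$ are independent standard exponentials, and $\Gamma_a$ is Gamma with shape $\alpha F(a)+\#\{i:z_i\in a\}$. The total $\Gamma_\bullet=\sum_a\Gamma_a$ is Gamma with shape $n+\alpha$. These variables are independent of the tables.

(a) Put $s=1+\omega_J/2\le3/2$. Let $\tau$ be the smallest value of $\bar Q(a)$ over occupied cells.

For each observed row, the probability of its cell is at least $1/L_J$ times the product of the $d_J+1$ table entries on its path. These entries are independent. Each has count at least one, so it is either identically one or $\mathrm{Beta}(u,v)$ with $u\ge1+\omega_J$ and $u+v\le\alpha+n+L_J$. Its negative moment of order $s$ is

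$$\frac{\Gamma(u-s)\,\Gamma(u+v)}{\Gamma(u)\,\Gamma(u+v-s)}\le\frac{C(n+L_J)^2}{\omega_J}.$$

Since $d_J=\log_2L_J$, summing over rows gives $\mathbb E\tau^{-s}\le\exp\{C\log^2(nL_J)\}$.

Let $e_*$ be the $\lceil\rho n\rceil$-th smallest $e_i$. By (19), $\lambda_{\min}(H)\ge\tau ne_*/(2B\Gamma_\bullet)$. The projection property of least squares gives $(\beta-\hat\beta)^\top H(\beta-\hat\beta)\le\bar Q\big((y-x^\top\hat\beta)^2\big)$. Hence

$$|\beta-\hat\beta|^2\le\frac{2B}{\tau}\cdot\frac{\Gamma_\bullet}{n}\cdot\frac1{e_*}\cdot\max_aG_a\big((y-x^\top\hat\beta)^2\big).$$

The spacings representation of exponential order statistics shows that $ne_*$ stochastically dominates a Gamma variable of shape $\lceil\rho n\rceil$. So the second and third factors are bounded in $L^5$. The last factor has $L^5$ norm at most $CnL_J^C$, by (6), (7) and (10). Since $\tau$ is independent of these three factors, Hölder's inequality proves (a).

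(b) Call a table entry *heavy* if its count in the first $n'$ rows is at least $\sqrt n$. Let $n_a$ be the number of those rows in cell $a$. Chernoff bounds for Gamma and binomial variables, with (6), show that all of the following hold outside an event of probability $\exp(-c_1n^{1/4})$:

- every heavy entry is at least $1-n^{-1/8}$ times its fitted value;
- $\Gamma_a\le2n_a$ whenever $n_a\ge\sqrt n$;
- at most $\rho n$ of the $e_i$ are below $\rho/2$.

A root-to-cell path using only heavy entries then has at least half the probability it has under $\hat Q_J$. By (12) and (6), the other paths have total probability at most $\Lambda^{O(1)}n^{-1/2}$ under $\hat Q_J$. So all but $\Lambda^{O(1)}\sqrt n=o(n)$ rows lie in cells with $n_a\ge\sqrt n$ and $\bar Q(a)\ge n_a/(4n')$.

It follows that $\bar Q\ge\frac\rho{16n}\sum_{i\in I}\delta_{z_i}$ for a set $I$ of at least $(1-2\rho)n$ rows. Now apply (19). ∎

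## 3.5 A Bernstein–von Mises theorem for every regular dataset

**Theorem 1.** Let $\delta\in(0,2]$, $A\ge A_0(k,\delta)$ and $c=1/(6A)$, and use the prior of Section 2. For every $B\ge1$ there are $C$ and $n_0$ such that the following holds for every $B$-regular dataset of size $n\ge n_0$. With $L=L_N$ and $w=\Pi(J\le N\mid\mathbf z)$,

$$W_1\Big(\text{posterior law of }\sqrt n(\beta-\hat\beta),\ \ w\,\mathcal N(0,\hat V_L)+(1-w)\,\mathcal N(0,\hat V_{2L^2})\Big)\le Cn^{-c},$$

$$\sqrt n\,\big|\mathbb E[\beta\mid\mathbf z]-\hat\beta\big|+\big\|n\mathbb V(\beta\mid\mathbf z)-w\hat V_L-(1-w)\hat V_{2L^2}\big\|\le Cn^{-c}.$$

*Proof.* Condition on a level $J\le N+1$ and a completion. From (4),

$$\beta-\hat\beta=\bar Q\psi+H^{-1}(\hat H-H)\bar Q\psi.$$

By Lemma 3, the second term restricted to $\mathcal E$ has $L^2$ norm at most $\Lambda^{O(1)}/n$. Off $\mathcal E$, Hölder's inequality and Lemma 4 give

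$$\mathbb E\big[|\beta-\hat\beta|^2;\mathcal E^c\big]\le\exp\{C\log^2n-c_1\omega_Jn^{1/4}\}.$$

This is smaller than any power of $n$, because $\omega_J\ge c_1n^{-1/16}$. The same is true of $\mathbb E[|\bar Q\psi|^2;\mathcal E^c]$, by Cauchy–Schwarz. Hence

$$\|\sqrt n(\beta-\hat\beta)-\xi\|_2\le\varepsilon_n. \tag{20}$$

For any fixed vectors $u_b\in\mathbb R^k$,

$$W_1\Big(\sum_bu_b(g_b-1),\ \mathcal N\big(0,\textstyle\sum_bu_bu_b^\top\big)\Big)\le C\Big(\sum_b|u_b|^3\Big)^{1/3}. \tag{21}$$

To see this, convolve a 1-Lipschitz test function with $\mathcal N(0,\sigma^2I)$. This changes it by at most $C\sigma$ and bounds its third derivatives by $C/\sigma^2$. Replace the summands by Gaussians one at a time, at a total cost of $C\sigma^{-2}\sum_b|u_b|^3$, and optimize over $\sigma$.

For $u_b=\Delta_b/\sqrt{n'}$ we have $\sum_b|u_b|^3\le\max_b|u_b|\,\mathrm{tr}\,\Omega_J\le\varepsilon_n$. So, given $J$, the law of $\sqrt n(\beta-\hat\beta)$ is within $Cn^{-\eta/6}$ of $\mathcal N(0,\Omega_J)$. By (20), its mean and second-moment matrix are within $\varepsilon_n$ of $0$ and $\Omega_J$.

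If $J$ is adequate, Lemma 2 lets us replace $\Omega_J$ by $\hat V_L$ when $J\le N$, and by $\hat V_{2L^2}$ when $J=N+1$. Here we use

$$W_1(\mathcal N(0,\Omega),\mathcal N(0,V))\le C\|\Omega^{1/2}-V^{1/2}\|\le C\|\Omega-V\|^{1/2}.$$

By (9) and $A>1/\eta$, all the errors are at most $C(n^{-\eta/6}+L_N^{-1/2})\le Cn^{-c}$.

The inadequate levels have total posterior probability at most $N\exp(-n^{3/4})$, by Lemma 1(b). At those levels $\sqrt n(\beta-\hat\beta)$ has second moments at most $C\Lambda$, as do the two Gaussians in the theorem. For the high levels, Lemmas 1(a) and 4(a) give

$$\sum_{J\ge N+2}\Pi(J\mid\mathbf z)\Big(\Lambda+n\,\mathbb E\big[|\beta-\hat\beta|^2\mid J,\mathbf z\big]\Big)\le Ce^{-n}.$$

Both groups are negligible, and averaging over $J$ proves the theorem. ∎

The case $J=0$ of (20) concerns the ordinary Dirichlet process. It shows that on regular datasets its posterior mean is $\hat\beta+o(n^{-1/2})$ and its posterior covariance is White's estimator plus $o(1/n)$.

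### Discussion of the conditions

Condition (2) can be checked on the data and says nothing about dependence. Assumptions on the data-generating process enter only when we ask whether $\hat V_L$ is a good estimator. We give two cases. Write $u_i=x_i(y_i-x_i^\top\beta^*)$ for the scores.

**Corollary 1.** Suppose one of the following holds.

**(a) Time series.** The rows are stationary and ergodic, $\mathbb E^*|z_1|^{4+\delta}<\infty$, the matrix $H^*=\mathbb E^*x_1x_1^\top$ is invertible, and $\beta^*=H^{*-1}\mathbb E^*x_1y_1$. The finite-dimensional distributions of $n^{-1/2}\sum_{i\le nt}u_i$ converge to those of a Brownian motion with positive definite covariance $\Sigma$, and $\mathbb V^*(n^{-1/2}\sum_{i\le n}u_i)\to\Sigma$.

**(b) Unknown clusters.** In a sequence of experiments, the data are a fixed number of independent clusters, stacked without labels. They need not be identically distributed. Cluster $j$ has a possibly random number $n_j$ of rows, with $1\le n_j\le\bar n$. Put $\nu=\mathbb E^*n$, and assume:

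- $\nu\to\infty$ and $\bar n\le\nu^{c/2}$;
- each score total $Y_j=\sum_{i\in j}u_i$ has mean zero;
- $\mathbb E^*\sum_{i\in j}|z_i|^{4+\delta}/\mathbb E^*n_j$ is uniformly bounded;
- the eigenvalues of $H^*=\nu^{-1}\mathbb E^*\sum_ix_ix_i^\top$ and $\Sigma=\nu^{-1}\sum_j\mathbb V^*(Y_j)$ are bounded away from zero.

Let $V=H^{*-1}\Sigma H^{*-1}$. Under the prior of Theorem 1, the $W_1$ distance between the posterior of $\sqrt n(\beta-\hat\beta)$ and $\mathcal N(0,V)$ tends to zero in probability. So do $\sqrt n(\mathbb E[\beta\mid\mathbf z]-\hat\beta)$ and $n\mathbb V(\beta\mid\mathbf z)-V$. For every $t\ne0$, equal-tailed credible intervals for $t^\top\beta$ cover $t^\top\beta^*$ with probability tending to their nominal level.

*Proof.* By Theorem 1 it suffices to show three things:

1. the data are $B$-regular with probability near one when $B$ is large;
2. $\sqrt n\,t^\top(\hat\beta-\beta^*)/(t^\top Vt)^{1/2}$ is asymptotically standard normal;
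3. $\hat V_L-V\to0$ in probability at the two lengths.

The standardized posterior quantiles then converge to normal quantiles. In this proof, norms and constants refer to the true process. We will use the fact that replacing $\beta^*$ by $\hat\beta$ changes the block sums of the scores by vectors whose squared lengths total at most

$$L\,|\hat\beta-\beta^*|^2\sum_i|x_i|^4. \tag{22}$$

(a) The first two claims follow from the ergodic theorem and the assumed limit. Let $L\to\infty$ with $L/n\to0$, and let $X_b$ be $L^{-1/2}$ times the sum of the scores in block $b$.

The variables $|X_1|^2$ converge in law and their means converge to the limiting mean, so they are uniformly integrable. For fixed $m$, the vector $(X_1,\dots,X_m)$ converges to independent $\mathcal N(0,\Sigma)$ variables. Hence

$$\limsup\ \mathbb E^*\Big\|\frac1m\sum_{b\le m}X_bX_b^\top-\Sigma\Big\|\le Cm^{-1/2}.$$

Divide the $\lfloor n/L\rfloor$ blocks into groups of $m$. Stationarity and the triangle inequality give the same bound for the average over all blocks. Let $m\to\infty$. Since (22) is $O_p(L)=o_p(n)$ and $\hat H\to H^*$, we obtain $\hat V_L\to V$.

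(b) Put $q=1+\delta/4$, so that $1-1/q\ge2\eta$. Put $Y_j^+=\sum_{i\in j}|u_i|$. The assumptions make $\beta^*$ bounded, and they give $\|Y_j^+\|_{2q}\le C\bar n$ and $\|\Sigma\|\le C\bar n$.

By Chebyshev's inequality, $n/\nu-1$ and $\hat H-H^*$ are $O_p(\sqrt{\bar n/\nu})$. With Markov's inequality this gives regularity. Lyapunov's theorem gives asymptotic normality, because $\bar n^2\nu^{-2\eta}\to0$.

For $n\in[\nu/2,2\nu]$, the level $N$ takes at most two values. So we may take $L$ deterministic, with $c_1\nu^{3/(8A)}\le L\le C\nu^{\eta/2}$.

Assign each cluster to the block in which it starts, and let $\tilde S_b$ be the sum of the $Y_j$ assigned to block $b$. Let $M_j$ be the sum of the earlier totals assigned to the same block as $j$. It depends only on earlier clusters, and $\|M_j\|_{2q}\le CL\bar n$. We have

$$\sum_b\tilde S_b\tilde S_b^\top-\nu\Sigma=\sum_j\big(Y_jY_j^\top-\mathbb V^*(Y_j)+Y_jM_j^\top+M_jY_j^\top\big),$$

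a sum of at most $\nu$ martingale differences. For real martingale differences and $1\le q\le2$, the $q$th absolute moment of the sum is at most twice the sum of the $q$th absolute moments (von Bahr and Esseen, 1965). So this matrix has $L^q$ norm at most $CL\bar n^2\nu^{1/q}=o(\nu)$.

The actual block sums differ from the $\tilde S_b$ only through clusters that start in the last $\bar n$ rows of a block. There are at most $\bar n(n/L+1)$ of these, and whether cluster $j$ is one of them depends only on earlier clusters. So the squared differences have expected total at most $C\bar n^3\nu/L$. By Cauchy–Schwarz, their effect on the variance estimator is $O_p(\bar n^2/\sqrt L)$. This tends to zero because $\bar n^4\le\nu^{1/(3A)}$.

Finally, (22) is $O_p(L\bar n)$, so its effect is $O_p(\bar n\sqrt{L/\nu})=o_p(1)$. The last, incomplete block is negligible by (10). ∎

Case (a) requires no linear conditional mean, no strict exogeneity and no density. Its invariance principle and variance convergence hold, for example, in each of these settings:

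- the scores are martingale differences;
- the rows are strongly mixing, and the mixing coefficients raised to the power $\delta/(4+\delta)$ are summable (Doukhan et al., 1994);
- the scores satisfy the Maxwell–Woodroofe condition (Peligrad and Utev, 2005).

Under its moment and nondegeneracy conditions, case (b) includes both sampling designs of Lewis (2022). One prior serves for both, and it needs no cluster labels.

## 3.6 Longer clusters when no rows repeat

The lengths in Theorem 1 are small powers of $n$. When the rows are distinct, as they typically are with a continuous outcome, a much simpler prior reaches any power below one.

Fix $\gamma>0$. Independently draw $G\sim\mathrm{DP}(\alpha F)$ and $L\in\{1,2,4,\dots\}$, the latter with probability proportional to $\exp(-L^\gamma)$. Then draw $Q\sim\mathrm{DP}(\alpha G^{\otimes L})$, and sample clusters independently from $Q$. This is a hierarchical Dirichlet process in the style of Teh et al. (2006). Define $\beta$ by (4), and put $\bar L=(n\log n)^{1/(1+\gamma)}$.

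**Theorem 2.** Use this prior, and consider $B$-regular datasets with distinct rows and $n\to\infty$.

(a) For some constant $C_2$, $\ \Pi(\bar L/C_2\le L\le C_2\bar L\mid\mathbf z)\to1$.

(b) Suppose $L$ lies in this range, $\hat V_L=O(1)$, and $\max_{b\le\lceil n/L\rceil}|S_b|=o(\sqrt n)$. Then the bounded Lipschitz distance between $\mathcal N(0,\hat V_L)$ and the posterior of $\sqrt n(\beta-\hat\beta)$ given $L$ tends to zero.

In particular, in case (a) of Corollary 1 with almost surely distinct rows, the posterior of $\sqrt n(\beta-\hat\beta)$ converges weakly to $\mathcal N(0,V)$ in probability. Equal-tailed credible intervals then have nominal limiting coverage.

*Proof.* (a) Let $m=\lceil n/L\rceil$. The rows are distinct, so in the urn scheme for $Q$ all $m$ clusters must be fresh draws from $G^{\otimes L}$. This has probability $\alpha^m/(\alpha)_m$, and the rows are then independent draws from $G$, whatever $L$ is. Hence

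$$\Pi(L\mid\mathbf z)\propto\exp(-L^\gamma)\,\frac{\alpha^m}{(\alpha)_m}=\exp\{-L^\gamma-m\log m+O(m)\}.$$

This weight is at least $\exp(-C\bar L^\gamma)$ for $L\in[\bar L,2\bar L)$. It is at most $\exp(-L^\gamma)$ for every $L$, and at most $\exp(-c_1C_2\bar L^\gamma)$ for $L<\bar L/C_2$. Taking $C_2$ large proves (a).

(b) Given $L$, we have $G\sim\mathrm{DP}(\alpha F+\sum_i\delta_{z_i})$, and the last cluster is completed by independent draws from $G$. The law $Q$ is then proportional to

$$g_0Q_0+\sum_{b\le m}g_b\,\delta_{\text{cluster }b},$$

where $g_0\sim\mathrm{Gamma}(\alpha)$, $Q_0\sim\mathrm{DP}(\alpha G^{\otimes L})$ and the standard exponentials $g_b$ are conditionally independent. The normalizing constant cancels in (4).

We have $\mathbb E\,G|\psi|^2\le C$ and $\mathbb E|G\psi|^2\le C/n$. So a sum of $\psi$ over at most $L$ independent draws from $G$ has second moment $O(L)$. The completion and $Q_0$ therefore contribute $O_p(\sqrt L)$ to the weighted sum of $\psi$. They contribute $O_p(L)$ to the weighted sum of $xx^\top$, whose observed part has mean $n\hat H$ and entrywise variance $O(Ln)$. Since $\sum_{b\le m}S_b=0$,

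$$\sqrt n(\beta-\hat\beta)=(I+o_p(1))\Big\{n^{-1/2}\sum_{b\le m}S_b(g_b-1)+o_p(1)\Big\}.$$

Now apply (21).

For the last claim, note that the range in (a) contains boundedly many values of $L$. The proof of Corollary 1(a) gives $\hat V_L\to V$ for each of them. Uniform integrability gives $\max_b|X_b|^2=o_p(n/L)$ over the complete blocks, and the scores in the incomplete block have a sum with second moment $O(L)$. Together with (22), this verifies the conditions of (b) in probability. ∎

For $\gamma=2$, this posterior is essentially a Bayesian bootstrap of blocks of length about $(n\log n)^{1/3}$. That is within a logarithmic factor of the usual optimal order for a Newey–West bandwidth (Andrews, 1991). Here, however, the length is set by the sample size alone. In Theorem 1 it responds to evidence of dependence.

# 4 Discussion

Autocorrelation-robust inference for OLS is asymptotically equivalent to Bayesian inference under a single proper prior, over the broad class of stationary processes in Corollary 1. The analyst need not know where the clusters begin or whether there are any. Identity (14) explains why: dependence that would change the variance at the reference cluster length also improves the likelihood enough for Bayes' rule to notice.

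The results have limits. We have not optimized $A_0$, and the prior (5) is so skeptical of long clusters that Theorem 1 should not be expected to describe samples of ordinary size. We report no simulations. Theorem 2 gives realistic cluster lengths, but it requires distinct rows and makes no claim about posterior moments.

The rows must also be ordered so that dependence is local, and choosing that order still draws on knowledge of the design. Our coverage results do not extend to two-way clustering, long memory, or a few very large clusters. Nor do they address the finite-population estimands of Abadie et al. (2023). Whether one prior can combine the generality of Theorem 1 with the cluster lengths of Theorem 2 remains open.
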